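# Boosting with a Fréchet Median: Exponential Concentration from a Single Spherical Triangle

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fréchet median of independent, weakly concentrated estimators concentrates exponentially. Kim, Park and Bhattacharya (2025) proved this for CAT($\kappa$) parameter spaces, using Alexandrov angles, the first variation formula and the Rauch comparison theorem. We give a short proof that needs none of these tools. It compares the median with one explicit competitor and applies the CAT($\kappa$) inequality to one spherical triangle. The same computation serves every $\kappa$. We recover the full theorem with its constants, and one of its hypotheses for $\kappa>0$ turns out to be unnecessary.

## 1 Introduction

With heavy-tailed data, an estimator is often known to be accurate only with moderate probability. A standard remedy is to compute it on $k$ disjoint blocks of the sample and report a median of the results. Most blocks succeed, except on an event whose probability is exponentially small in $k$. What remains is a geometric question: if most of the points lie in a ball, how far from that ball can their median be?

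The triangle inequality gives an answer in every metric space, and an upper curvature bound gives a better one. Kim, Park and Bhattacharya (2025, Theorem 3.3), hereafter KPB, showed that the Hilbert space bound of Minsker (2015) holds in CAT($\kappa$) spaces, with an extra factor $\pi/2$ when $\kappa>0$. Their applications to Fréchet means and covariance matrices rest on this theorem. Our purpose is to simplify its proof.

This note makes three contributions.

1. We prove the geometric estimate directly from the definition of a CAT($\kappa$) space, by averaging, the mean value theorem and the Cauchy–Schwarz inequality (Lemma 3.1).
2. We deduce both cases of the KPB theorem from this one estimate (Theorem 3.2).
3. For $\kappa>0$, the same argument removes a hypothesis and gives a smaller radius (Remark 3.3).

The complete proofs are in Appendix A.

## 2 Preliminaries

### 2.1 CAT($\kappa$) space

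Let $M_\kappa^2$ be the model surface of constant curvature $\kappa$, with metric $d_\kappa$. Put $D_\kappa=\pi/\sqrt\kappa$ for $\kappa>0$, and $D_\kappa=\infty$ otherwise. A geodesic triangle $\triangle xyz$ of perimeter less than $2D_\kappa$ has a *comparison triangle* $\triangle\tilde x\tilde y\tilde z$ in $M_\kappa^2$, possibly degenerate, with the same side lengths. A geodesic space $(\mathcal X,d)$ is CAT($\kappa$) if every such triangle satisfies

$$
d(x,w)\le d_\kappa(\tilde x,\tilde w)\qquad\text{for all } w\in[zy], \tag{1}
$$

where $\tilde w$ is the point of $[\tilde z\tilde y]$ at distance $d(z,w)$ from $\tilde z$. This is the usual global condition, which KPB adopt in their Section 2.1 and use in their proof.

If $\kappa>0$, multiplying the metric by $\sqrt\kappa$ produces a CAT(1) space. We need one further textbook fact (Bridson and Haefliger, 1999, Theorem II.1.12):

$$
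\text{a CAT}(\kappa)\text{ space is CAT}(\kappa')\text{ for every }\kappa'\ge\kappa. \tag{2}
$$

KPB also rely on (2) when they treat $\kappa<0$ with Euclidean triangles.

### 2.2 Fréchet median

**Definition 2.1** (Fréchet median). A Fréchet median of $x_1,\dots,x_k\in\mathcal X$ is a minimizer over $\mathcal X$ of $y\mapsto\sum_{j=1}^k d(x_j,y)$.

Medians exist in every complete CAT(0) space (Bačák, 2014). For $\kappa>0$ their existence is assumed, as in KPB. Uniqueness is not needed.

For $0<p<\alpha<1/2$, write

$$
C_\alpha=\frac{1-\alpha}{\sqrt{1-2\alpha}},\qquad
\psi(\alpha,p)=(1-\alpha)\log\frac{1-\alpha}{1-p}+\alpha\log\frac{\alpha}{p}.
$$

### 2.3 Robust estimation and earlier proofs

The median-of-means principle goes back to Nemirovsky and Yudin (1983). To describe its geometric side, suppose that at least $(1-\alpha)k$ of the points lie within distance $r$ of $z$. In any metric space, comparing a median with $z$ shows that it lies within $2(1-\alpha)r/(1-2\alpha)$ of $z$ (Yang, 2011, Theorem 3.2; Hsu and Sabato, 2016). We know of two routes to the smaller constant $C_\alpha$.

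The first differentiates the objective at the median and estimates the resulting angles. Minsker (2015, Lemma 2.1) did this in Hilbert spaces, and Lin et al. (2020) on manifolds with a Lipschitz logarithm map. KPB transfer Minsker's planar estimate to CAT($\kappa$) spaces through the first variation formula and angle comparison. For $\kappa>0$ they make a second transfer, from the sphere to its tangent plane, using the Rauch theorem.

The second route is due to Yang (2011), and is the closest to ours. Yang rules out a distant median by exhibiting a better point on the geodesic towards $z$. The inequality in our Lemma 3.1 is that of Yang's Theorem 3.14(i), proved for Riemannian manifolds with the observation that it extends to CAT($\kappa$) spaces (see also Arnaudon et al., 2011, Remark 4). That proof uses hinge comparison and then computes the exact minimum of a difference of two distance functions over a model ball (Propositions 3.7–3.8 and Lemmas 3.9–3.11 there). It also assumes $2(1-\alpha)r/(1-2\alpha)<D_\kappa$, which excludes part of the range of the KPB theorem when $\kappa>0$ and $\alpha>1/2-2/\pi^2\approx0.3$.

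We take the competitor principle from Yang (2011, Proposition 3.1), and the reduction to a Chernoff bound from Minsker and KPB. Our contribution is the step between them. We place the competitor exactly at the radius to be proved, where the mean value theorem and Cauchy–Schwarz replace the extremal problem.

## 3 Main result: Boosting from one comparison triangle

We state the geometric estimate for $\kappa>0$ only, since its limit as $\kappa\downarrow0$ supplies the other case.

**Lemma 3.1** (Location of the Fréchet median). *Let $(\mathcal X,d)$ be a CAT($\kappa$) space with $\kappa>0$, and let $x^*$ be a Fréchet median of $x_1,\dots,x_k$. Let $\alpha\in(0,1/2)$, $r\in(0,D_\kappa/2]$ and $z\in\mathcal X$. Suppose that $d(x^*,z)\le D_\kappa/2$, and that $d(x_j,z)>r$ for at most $\alpha k$ indices $j$. Then*

$$
\sin\big(\sqrt\kappa\,d(x^*,z)\big)\le C_\alpha\sin\big(\sqrt\kappa\,r\big).
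$$

The idea is as follows. If $x^*$ lay outside the ball described by this inequality, we could move it towards $z$ until it reached that ball. Its distance to each outlier would grow by at most the length of the move. Its distance to each of the other points would shrink by more than $\alpha/(1-\alpha)$ times that length. The sum of distances would therefore decrease.

The lemma yields the theorem of KPB.

**Theorem 3.2** (Boosting; KPB, Theorem 3.3). *Let $(\Theta,d)$ be a CAT($\kappa$) space, let $\hat\theta_1,\dots,\hat\theta_k$ be independent estimators of $\theta\in\Theta$, and let the estimator $\hat\theta_{FMoE}$ be a Fréchet median of them. Let $0<p<\alpha<1/2$ and $\epsilon>0$ satisfy $\mathbb P[d(\hat\theta_j,\theta)>\epsilon]\le p$ for every $j$.*

*(a) If $\kappa\le0$, then*

$$
\mathbb P\big[d(\hat\theta_{FMoE},\theta)>C_\alpha\epsilon\big]\le e^{-k\psi(\alpha,p)}.
$$

*(b) If $\kappa>0$, $\epsilon<D_\kappa/(\pi C_\alpha)$, and $d(\hat\theta_{FMoE},\theta)\le D_\kappa/2$ almost surely, then*

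$$
\mathbb P\Big[d(\hat\theta_{FMoE},\theta)>\frac{\pi C_\alpha\epsilon}{2}\Big]\le e^{-k\psi(\alpha,p)}.
$$

**Remark 3.3** (Positive curvature).

1. In (b), KPB also require every $\hat\theta_j$ to lie in $B(\hat\theta_{FMoE},D_\kappa/2)$ almost surely. Here the outliers enter only through the triangle inequality, so they may lie anywhere.
2. The proof gives (b) with the smaller radius $\kappa^{-1/2}\arcsin\big(C_\alpha\sin(\sqrt\kappa\,\epsilon)\big)$. This is asymptotic to $C_\alpha\epsilon$ as $\epsilon\to0$.

## 4 Conclusion

Exponential concentration of the Fréchet median in CAT($\kappa$) spaces follows from one triangle comparison and a Chernoff bound. Because the spherical estimate loses no constant factor, it also covers nonpositive curvature. The proof uses curvature only to bound the gain from a move towards the centre of a ball. We leave open what the same choice of competitor gives in Finsler spaces, where (1) is generally unavailable.

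## Appendix A: Deferred proofs

**Proof of Lemma 3.1.** Rescale so that $\kappa=1$. Put $D=d(x^*,z)$ and $\lambda=\alpha/(1-\alpha)$. Then $1-\lambda^2=C_\alpha^{-2}$, and in particular $C_\alpha>1$.

Suppose that $\sin D>C_\alpha\sin r$. Since $r,D\le\pi/2$, there is $R\in(r,D)$ with $\sin R=C_\alpha\sin r$. Let $w$ be the point of $[zx^*]$ at distance $R$ from $z$.

*Averaging.* Let $G=\{j:d(x_j,z)\le r\}$. Then $|G|\ge(1-\alpha)k>0$ and $k-|G|\le\lambda|G|$. By the triangle inequality, each $g_j=d(x_j,x^*)-d(x_j,w)$ is at least $-(D-R)$. As $x^*$ is a median,

$$
0\ \ge\ \sum_{j=1}^k g_j\ \ge\ \sum_{j\in G}g_j-\lambda|G|(D-R).
$$

Hence one of the points, call it $x$, satisfies

$$
d(x,z)\le r\qquad\text{and}\qquad d(x,x^*)-d(x,w)\le\lambda(D-R). \tag{3}
$$

*Comparison.* The triangle $\triangle xx^*z$ has perimeter at most $2(D+r)<2\pi$, so it has a comparison triangle on the unit sphere in $\mathbb R^3$. Parametrize the side from $\tilde z$ to $\tilde x^*$ as $\gamma(t)=\tilde z\cos t+v\sin t$, where $v$ is a unit vector orthogonal to $\tilde z$. Let $f(t)=\arccos\langle\tilde x,\gamma(t)\rangle$ be the spherical distance from $\tilde x$ to $\gamma(t)$. On $[R,D]$ we have $0<t-r\le f(t)\le t+r<\pi$, so $f$ is smooth there.

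Now $f(D)=d(x,x^*)$, and $f(R)\ge d(x,w)$ by (1). By (3) and the mean value theorem, $f'(t)\le\lambda$ for some $t\in(R,D)$. Take the inner product of $\tilde x$ with the identity $\tilde z=\gamma(t)\cos t-\gamma'(t)\sin t$. This gives the spherical law of cosines in the first line below, and Cauchy–Schwarz gives the third:

$$
\begin{aligned}
\cos d(x,z)&=\cos f(t)\cos t+f'(t)\sin f(t)\sin t\\
&\le\cos f(t)\cos t+\lambda\sin f(t)\sin t\\
&\le\sqrt{\cos^2t+\lambda^2\sin^2t}\\
&=\sqrt{1-C_\alpha^{-2}\sin^2t}\ <\ \cos r.
\end{aligned}
$$

The last step uses $\sin t>\sin R=C_\alpha\sin r$. Thus $d(x,z)>r$, contradicting (3). $\square$

**Proof of Theorem 3.2.** Let $N=\#\{j:d(\hat\theta_j,\theta)>\epsilon\}$ and $u=\frac{\alpha(1-p)}{p(1-\alpha)}>1$. Markov's inequality and independence give the Chernoff bound

$$
\mathbb P[N>\alpha k]\le u^{-\alpha k}\,\mathbb E\,u^N\le u^{-\alpha k}(1-p+pu)^k=e^{-k\psi(\alpha,p)},
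$$

where the equality uses $1-p+pu=(1-p)/(1-\alpha)$.

It remains to bound $D=d(\hat\theta_{FMoE},\theta)$ at a fixed outcome with $N\le\alpha k$. If $h>0$ is such that $\Theta$ is CAT($h^2$) and $h\max(D,\epsilon)\le\pi/2$, then Lemma 3.1 gives

$$
\sin(hD)\le C_\alpha\sin(h\epsilon)\le C_\alpha h\epsilon. \tag{4}
$$

In case (a), every sufficiently small $h$ qualifies, by (2). Dividing (4) by $h$ and letting $h\downarrow0$ gives $D\le C_\alpha\epsilon$.

In case (b), $h=\sqrt\kappa$ qualifies almost surely. Since $\sin s\ge2s/\pi$ on $[0,\pi/2]$, inequality (4) gives $D\le\pi C_\alpha\epsilon/2$. $\square$
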